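# One Latent Variable Can Be Worth Almost All the Edges of a Gaussian Graphical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable Gaussian graphical models (LVGGM) are used because a few hidden factors can make a precision matrix dense. However, a dense matrix may have an excellent sparse approximation, and for diagonally dominant models it always does. In this paper we ask how many edges a Gaussian graphical model (GGM) needs to imitate a single latent variable. We construct LVGGM on $p$ observed variables, with one latent variable and a conditional graph of degree three, for which every constant-factor spectral approximation has $\Omega(p^2/\log p)$ edges. With a polynomially bounded condition number, $p^{2-\eta}$ edges are still needed. We also show that the best GGM with $cp^2/\log^2p$ edges can have arbitrarily large Kullback–Leibler error, and a Fisher norm error within a logarithmic factor of that of the zero matrix.

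## 1 Introduction

High-dimensional Gaussian modeling relies on a parsimonious description of the precision matrix. A sparse GGM requires most of its entries to vanish. An LVGGM requires this only after conditioning on a few latent variables, so that the precision matrix is sparse minus low-rank.

Meng, Eriksson and Hero (2014) study the estimation error of LVGGM, with prediction and detection in view. They argue that a sparse GGM fitted to such a model suffers a large approximation error. The error term in their analysis is part of an upper bound, and it measures the effect of deleting entries. This leaves open whether a few more edges, with suitably changed weights, could replace the latent variables.

There is good reason to expect that they could. One latent variable adds only $p$ parameters. If the conditional graph is a chain, as in their simulations, then spectral sparsification replaces that variable by $O(p/\epsilon^2)$ edges at relative error $\epsilon$, whatever the parameter values (Proposition 1).

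In this paper we show that the replacement fails almost completely for conditional graphs of degree three. There is an LVGGM with one latent variable such that every precision matrix with $s$ nonzero entries distorts its quadratic form by a factor of at least $cp^2/(s\log p)$. There is another for which a GGM with $cp^2/\log^2p$ entries must either severely underestimate a variance or severely overestimate the variance in $cp/\log p$ directions. These are statements about bias, so they apply to every sparse estimator at every sample size.

Section 2 discusses earlier work and Section 3 defines the approximation problem. Section 4 gives the results and Section 5 concludes. Complete proofs are in the Appendix. We write $\|\cdot\|_0$ for the number of nonzero entries, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, $|\cdot|$ for the Euclidean norm, and $A[x]=x^TAx$.

## 2 Background and Related Work

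Chandrasekaran, Parrilo and Willsky (2012) give conditions under which the sparse and low-rank components of an LVGGM can be identified and recovered. Meng et al. (2014) consider the error in estimating their sum. Neither work bounds the distance to the set of sparse GGM from below. Farnè (2026) studies when factors can be replaced by sparse links, but those links are entries of a residual covariance matrix.

The closest positive results come from spectral sparsification (Spielman and Teng, 2011; Batson, Spielman and Srivastava, 2012). Schur complements of block diagonally dominant matrices remain in that class and can be sparsified to linear size (Kyng et al., 2016). For these models any number of latent variables can be replaced by edges. Echave-Sustaeta Rodríguez, Abiad and Röttger (2026a,b) apply sparsification to totally positive and Laplacian-constrained GGM. Our results show that this theory does not extend to general sparse positive definite matrices, even when only one variable is eliminated.

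We know of two kinds of lower bounds. The all-ones matrix needs $\Omega(p/\epsilon^2)$ entries (Bhattacharjee et al., 2023), which is linear in $p$ at constant accuracy. General positive semidefinite matrices need $\Omega(p^2)$ bits, by counting (Chen et al., 2014). A count of bits cannot prove our results, since a polynomially conditioned model in our class is described to constant accuracy by $O(p\log p)$ bits. To our knowledge, no superlinear bound at constant accuracy was known for this class.

Our constructions borrow from cryptography and coding. We use polynomial secret sharing (Shamir, 1979), its multiplication property (Ben-Or, Goldwasser and Wigderson, 1988), its packed form (Franklin and Yung, 1992), and concatenation (Forney, 1966). The idea of using a generic evaluation point to hide a secret from the intermediate values of a fast Fourier transform is due to Goudarzi, Joux and Rivain (2018). Our penalty arguments are quantitative versions of Finsler's lemma.

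## 3 Problem Setup

In this section we define the class of models and the measures of approximation error.

### 3.1 Models with One Latent Variable

Suppose that $p$ observed variables and one latent variable are jointly Gaussian, with mean zero and precision matrix $\begin{pmatrix}S&\ell\\ \ell^T&1\end{pmatrix}$. The observed variables then have precision matrix
$$\Theta=S-\ell\ell^T\succ0 .$$
The off-diagonal support of $S$ is the conditional graph. Let $\mathcal H_p$ be the class of such $\Theta$ for which this graph has maximum degree at most three. These models have fewer than $4p$ real parameters.

### 3.2 Approximation by a Sparse GGM

Let $\Theta'\succ0$ be any other precision matrix. Its graph and its weights may depend arbitrarily on $\Theta$. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\Theta^{-1/2}\Theta'\Theta^{-1/2}$. The Fisher norm error, which governs the analysis of Meng et al., and the Kullback–Leibler error are
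$$\|\Theta'-\Theta\|_{\mathcal F}^2=\sum_i(\lambda_i-1)^2,\qquad \mathrm{KL}(\Theta\,\|\,\Theta')=\frac12\sum_i(\lambda_i-1-\log\lambda_i).$$

We call $\lambda_p/\lambda_1$ the *distortion*. It is the least $K$ for which a multiple of $\Theta'$ lies between $\Theta$ and $K\Theta$. It also controls detection. By the equality case of Kantorovich's inequality, there is a signal for which the matched filter built from $\Theta'$ attains at most a fraction $4\lambda_1/\lambda_p$ of the optimal signal-to-noise ratio.

## 4 Error Bounds on Sparse Approximation of LVGGM

We build a one-factor model on certain linear combinations of the observed variables. A sparse matrix can express the squares of these combinations, but not their products. We first introduce notation and the required properties, and then state the results. The assumptions below are verified for our constructions, so Theorems 1 and 2 are unconditional.

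### 4.1 Encodings and Subspace Notation

An *encoding* is a subspace $V\subseteq\mathbb R^N$ together with a matrix $F\in\mathbb R^{M\times N}$. We write $V\otimes V$ for the matrices whose rows and columns lie in $V$.

A *copy matrix* $J\in\{0,1\}^{p\times N}$ has exactly one nonzero entry in each row and at least one in each column. It is injective, and $\|J^TAJ\|_0\le\|A\|_0$ for every $A$.

### 4.2 Assumptions on the Encoding

**Assumption 1 (Sparse Energy).** There is an integer $\nu$ such that, for every $\delta\in(0,1/2]$, some symmetric $Q_\delta$ with at most $\nu-N$ nonzero off-diagonal entries satisfies
$$Q_\delta[x]=|Fx|^2\quad\text{for all }x\in V,\qquad Q_\delta\succeq F^TF-\delta I .$$

This property turns an encoding into an LVGGM.

**Lemma 1.** *Suppose Assumption 1 holds. Let $p\ge\nu$ and $\delta\in(0,1/2]$, and let $v\in\mathbb R^M$ be a unit vector. There are $\Theta\in\mathcal H_p$ and a copy matrix $J$ with*
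$$\Theta[Jx]=|Fx|^2-(v^TFx)^2+2\delta|x|^2\qquad(x\in V).\tag{1}$$
*The condition numbers of $\Theta$ and $S$ are at most $52p^4\mu^2/\delta^2$, where $\mu=\|Q_\delta\|_2+\|F\|_2^2+1$.*

The next assumption prevents a sparse matrix from coupling two coordinates of $Fx$.

**Assumption 2 (Hidden Products).** We have $M\ge2$, and there are $h$ and $\beta\ge\max\{M,\|F\|_2\}$ with the following property. For every set $E$ of at most $h$ matrix positions and all $a\ne b$, some $X\in V\otimes V$ vanishes on $E$ and satisfies
$$FXF^T=e_ae_b^T,\qquad\|X\|_*\le\beta .$$

For $M=1$ we use a simpler property.

**Assumption 3 (Hidden Value).** We have $F=f^T$, and there are $1\le t\le N$ and $\beta\ge1$ with the following property. For every set $T$ of fewer than $t$ coordinates, some $x\in V$ vanishes on $T$ and satisfies $f^Tx=1$ and $|x|\le\beta$.

### 4.3 Lower Bounds for Sparse Approximation

Throughout, $c>0$ denotes an absolute constant.

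**Theorem 1.** *For all sufficiently large $p$ there is an integer $q\ge cp/\log p$ with the following property. For every $K\ge1$ there is $\Theta\in\mathcal H_p$ such that every $\Theta'\succ0$ with $\|\Theta'\|_0\le q^2$ satisfies*
$$\lambda_q\le\lambda_p/K .$$

*Proof sketch.* Let $V$ record the intermediate values in a fast evaluation of a polynomial $P$ of degree less than $k$ at $2k$ points. Let $Fx$ list the values of $P$ at $M=k/4$ generic points. Interpolating $P^2$ shows that $|Fx|^2$ is a diagonal form on $V$, which gives Assumption 1. A bivariate interpolation lemma gives Assumption 2.

The latent variable makes the form (1) nearly zero when all coordinates of $Fx$ are equal. A sparse form dominated by (1) is nearly diagonal in these coordinates, so it nearly vanishes on all of them. See Appendix B. ∎

**Corollary 1.** *If $K\ge p^4$ in Theorem 1, then every $\Theta'\succ0$ with $\|\Theta'\|_0\le q^2$ satisfies*
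$$\|\Theta'-\Theta\|_{\mathcal F}^2\ge\frac q2,\qquad \mathrm{KL}(\Theta\,\|\,\Theta')\ge\frac q8\log K .$$

Several comments are in order.

- Since $K$ is arbitrary, the worst-case Kullback–Leibler error over $\mathcal H_p$ is infinite at each large fixed $p$. This holds although the GGM may use a $c/\log^2p$ fraction of all possible edges.
- The zero matrix has squared Fisher norm error $p$. On these models, nearly quadratically many edges improve on it by at most a factor $O(\log p)$.
- The bounds concern errors relative to $\Theta$, not the unweighted Frobenius norm. Theorem 1 gives no bound on the condition number.

For the distortion alone, we can save a logarithm or control the condition number.

**Theorem 2.** *(a) For all sufficiently large $p$ there is $\Theta\in\mathcal H_p$ such that every $\Theta'\succ0$ satisfies*
$$\frac{\lambda_p}{\lambda_1}\ge\frac{c\,p^2}{\|\Theta'\|_0\log p}.$$
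*(b) For every $\eta>0$ there is $C_\eta$ such that, for all sufficiently large $p$, some $\Theta\in\mathcal H_p$ has the following properties. The condition numbers of $\Theta$ and $S$ are at most $p^{C_\eta}$, and every $\Theta'\succ0$ satisfies*
$$\frac{\lambda_p}{\lambda_1}\ge\frac{p^{2-\eta}}{\|\Theta'\|_0}.$$

*Proof sketch.* The latent variable ties one hidden value to about $p/2$ further observed variables. An approximation with distortion $K$ must connect $\Omega(p/K)$ of them to the hidden value, and each connection costs $t$ edges. For (b) we concatenate a polynomial code of constant size. Its consistency checks can be enforced sparsely because they too are squares of hidden values. See Appendix D. ∎

The final result shows that polynomial ill-conditioning is necessary in (b). It is a short consequence of the theorem of Batson et al. A matrix has *factor width* at most $w$ if it is a sum of terms $uu^T$ with $\|u\|_0\le w$ (Boman et al., 2005). Positive definite matrices that are diagonally dominant, or supported on a forest, have factor width at most two.

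**Proposition 1.** *Let $\Theta=S-\ell\ell^T\succ0$ and $0<\epsilon<1$. There is $\Theta'$ with $(1-\epsilon)\Theta\preceq\Theta'\preceq(1+\epsilon)\Theta$ and*

*(a) $\|\Theta'\|_0=O(w^2p/\epsilon^2)$, if $S$ has factor width at most $w$;*

*(b) $\|\Theta'\|_0=O(d\kappa^2p/\epsilon^2)$, if $S$ has condition number $\kappa$ and its graph has maximum degree $d\ge1$.*

For a conditional chain, $q^2$ entries therefore achieve squared Fisher norm error $O(\log^2p)$. At degree three the same error can be $\Omega(p/\log p)$.

## 5 Conclusions

One latent variable over a conditional graph of degree three can do the work of almost all $\binom p2$ possible edges. This justifies LVGGM in the worst case, while Proposition 1 identifies models in which edges are an adequate substitute. We do not know whether the logarithms can be removed, or whether the Fisher norm bound of Corollary 1 holds at polynomial condition number. We also leave open whether $r+1$ latent variables are separated in the same way from $r\ge1$.

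# Appendix

We will use the following inequality. If a symmetric $\Delta$ satisfies $\Delta[u]=0$ for all $u$ in a subspace $Z$, then
$$|\Delta[x]|\le2\|\Delta\|_2\,|x|\operatorname{dist}(x,Z).\tag{2}$$
Indeed, writing $x=u+w$ with $u\in Z$ and $w\perp Z$ gives $\Delta[x]=w^T\Delta x+u^T\Delta w$.

## A Proof of Lemma 1

Put $S_0=Q_\delta+2\delta I$, $\ell_0=F^Tv$ and $\Theta_0=S_0-\ell_0\ell_0^T$. Then
$$\Theta_0\succeq F^T(I-vv^T)F+\delta I\succeq\delta I,$$
and $\Theta_0[x]$ is the right side of (1) for $x\in V$. It remains to reduce the degree.

Replace each vertex $i$ of the graph of $S_0$ by a path of $1+\deg(i)$ copies. This uses at most $\nu$ vertices. Lengthen one path to obtain exactly $p$, and let $J$ be the resulting copy matrix.

Place $(S_0)_{ii}$ and $(\ell_0)_i$ on the first copy of $i$. Place the weight of each edge $ij$ between a copy of $i$ and a copy of $j$ used for nothing else. This defines $\tilde S$ and $\ell$ with $J^T\tilde SJ=S_0$ and $J^T\ell=\ell_0$. Each row of $\tilde S$ has at most one nonzero entry, so $\|\tilde S\|_2+|\ell|^2\le\mu$.

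Let $\Gamma$ be the Laplacian of the union of the paths. Its kernel is the range of $J$, and its nonzero eigenvalues lie in $[p^{-2},4]$. Set
$$\sigma=\frac{\delta}{2p},\qquad\tau=\frac{3p^2\mu^2}{\sigma},\qquad S=\tilde S+\tau\Gamma,\qquad\Theta=S-\ell\ell^T .$$
The graph of $S$ has degree at most three. Also $J^T\Theta J=\Theta_0$, which gives (1).

For $u=Jx$ we have $\Theta[u]\ge\delta|x|^2\ge2\sigma|u|^2$. Hence, for $w$ orthogonal to the range of $J$,
$$\Theta[u+w]\ge2\sigma|u|^2-2\mu|u||w|+(\tau p^{-2}-\mu)|w|^2\ge\sigma(|u|^2+|w|^2).$$
Thus $\sigma I\preceq\Theta\preceq S\preceq(\mu+4\tau)I$, and $(\mu+4\tau)/\sigma\le52p^4\mu^2/\delta^2$. ∎

## B Proof of Theorem 1

We first show that Assumptions 1 and 2 suffice, and then verify them.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, $p\ge\nu$ and $K\ge1$. There is $\Theta\in\mathcal H_p$ such that $\lambda_{M-1}\le\lambda_p/K$ whenever $\|\Theta'\|_0\le h$.*

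*Proof.* Apply Lemma 1 with $v=\mathbf 1/\sqrt M$ and $\sqrt\delta=1/(3K\beta^{10})$. Let $A=J^T\Theta'J/\lambda_p$. Then $0\preceq A\preceq J^T\Theta J$ and $\|A\|_0\le h$.

For each $a$, take some $b\ne a$ and a matrix $X$ from Assumption 2, and put $r_a=XF^Te_b$. Then $r_a\in V$, $Fr_a=e_a$ and $|r_a|\le\beta^2$. The matrix $R$ with these columns satisfies $FR=I$, $\|R\|_2\le\beta^3$ and $|R\mathbf 1|\le\beta^3$. Put $C=R^TAR\succeq0$.

For a unit vector $x\in V$, the vector $w=x-RFx$ lies in $V\cap\ker F$. Since $\beta\ge2$, equation (1) gives
$$A[x]^{1/2}\le\beta^2,\qquad A[w]^{1/2}\le\sqrt{2\delta}\,(1+\beta^4)\le\beta^5\sqrt\delta .$$
For two such vectors, $(Fx)^TC(Fx')=(x-w)^TA(x'-w')$. The Cauchy–Schwarz inequality for $A$ therefore yields
$$|x^TAx'-(Fx)^TC(Fx')|\le3\beta^7\sqrt\delta .\tag{3}$$

Fix $a\ne b$ and apply Assumption 2 with $E$ the support of $A$. The resulting $X$ satisfies $\langle A,X\rangle=0$ and $\langle C,FXF^T\rangle=C_{ab}$. Its singular vectors for nonzero singular values lie in $V$. Summing (3) over the singular value decomposition gives $|C_{ab}|\le3\beta^8\sqrt\delta$.

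Equation (1) also gives $C[\mathbf 1]\le2\delta|R\mathbf 1|^2\le3\beta^8\sqrt\delta$. Therefore
$$\operatorname{tr}C=C[\mathbf 1]-\sum_{a\ne b}C_{ab}\le3M^2\beta^8\sqrt\delta\le1/K .$$
For $y\perp\mathbf 1$ we conclude that
$$\Theta'[JRy]=\lambda_p\,C[y]\le\frac{\lambda_p}K|y|^2\le\frac{\lambda_p}K\,\Theta[JRy].$$
The vectors $JRy$ form a subspace of dimension $M-1$, so the Courant–Fischer theorem finishes the proof. ∎

**The encoding.** Let $k\ge16$ be a power of two. Define $Z_1=\{0\}$ and $Z_{2j}=\{\pm\sqrt{2+z}:z\in Z_j\}$, so that $Z_j$ consists of $j$ distinct points of $(-2,2)$. A polynomial of degree less than $k$ has a unique representation
$$P(z)=P_0(z^2-2)+zP_1(z^2-2),\qquad\deg P_0,\ \deg P_1<k/2.\tag{4}$$
Record the values of $P$ on $Z_{2k}$ and those of $P_0,P_1$ on $Z_k$. Continue recursively, down to $k$ constant polynomials on $Z_2$. This gives a vector of length $N=2k(1+\log_2k)$. Let $V$ be the space of these vectors. It is isomorphic to the space of polynomials of degree less than $k$.

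We have $V=\ker H$, where the rows of $H$ impose (4) at each recorded point above the last level, and equality of the two values of each constant. There are at most $N$ rows, each with at most three nonzero entries.

Given $\omega\in\mathbb R^M$, let row $a$ of $F$ contain the Lagrange weights that compute the value at $\omega_a$ from the values on $Z_{2k}$, with zeros elsewhere. These weights are exact for both $P$ and $P^2$. Hence $\Lambda=\operatorname{diag}(F^T\mathbf 1)$ satisfies
$$\Lambda[x]=\sum_aP(\omega_a)^2=|Fx|^2\qquad(x\in V).$$
Applying (2) to $\Delta=\Lambda-F^TF$ gives
$$\Delta[x]\ge-\delta|x|^2-\delta^{-1}\|\Delta\|_2^2\operatorname{dist}(x,V)^2 .$$
For large enough $\tau$, the matrix $Q_\delta=\Lambda+\tau H^TH$ therefore verifies Assumption 1 with $\nu=7N$. This holds for every $\omega$.

**Interpolation.** Let $\mathcal P_k$ be the space of polynomials $X(z,z')$ of degree less than $k$ in each variable.

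**Lemma 3.** *Let $M=k/4$, and let $\mathcal X\subseteq\mathcal P_k$ be a subspace of codimension at most $M^2$. For $\omega\in\mathbb R^M$ outside the zero set of a nonzero polynomial, every $M\times M$ matrix with zero diagonal equals $(X(\omega_a,\omega_b))_{a,b}$ for some $X\in\mathcal X$.*

*Proof.* Let $\mathcal X_0=\{X\in\mathcal X:X(z,z)\equiv0\}$. Its codimension in $\mathcal P_k$ is at most $D=k^2/16+2k$. It suffices to find one $\omega$ for which evaluation at the off-diagonal pairs maps $\mathcal X_0$ onto $\mathbb R^{M(M-1)}$. A maximal minor of this map is then the required nonzero polynomial.

We choose the points successively. Let $\mathcal X_j$ consist of the members of $\mathcal X_0$ that vanish on the lines $z=\omega_a$ and $z'=\omega_a$ for all $a\le j$. Define
$$\mathcal R_a=\{X(\omega_a,\cdot):X\in\mathcal X_{a-1},\ X(\cdot,\omega_a)\equiv0\},$$
and define $\mathcal C_a$ by exchanging the variables. We maintain two properties:

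1. The spaces $\mathcal R_a$ and $\mathcal C_a$ have dimension at least $M$.
2. On each of them, the evaluations at the points chosen after $\omega_a$ are linearly independent.

Suppose $j<M$ points have been chosen. For $a\le j$, each of $\mathcal R_a$ and $\mathcal C_a$ contains a nonzero polynomial vanishing at $\omega_{a+1},\dots,\omega_j$. Property 2 persists if $\omega_{j+1}$ avoids the roots of these polynomials. Pick $k'=k-j$ distinct candidates that avoid these roots and $\omega_1,\dots,\omega_j$.

The members of $\mathcal P_k$ that vanish on the $2j$ lines are identified with all $k'\times k'$ matrices by evaluation on the candidate grid. In this space $\mathcal X_j$ has codimension at most $D$. There is thus a set of at most $D$ positions outside which the entries of a member of $\mathcal X_j$ can be prescribed freely. Some candidate has at most $2D/k'$ of these positions in the union of its row and column. Take it as $\omega_{j+1}$.

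The restriction of $\mathcal X_j$ to this row and column has dimension at least $2k'-1-2D/k'$. Requiring the column to vanish imposes $k'$ conditions and forces $X(\cdot,\omega_{j+1})\equiv0$. Since $k'-1\ge3k/4$ and $k\ge16$,
$$\dim\mathcal R_{j+1}\ge k'-1-\frac{2D}{k'}\ge\frac{3k}4-\frac k6-\frac{16}3\ge M .$$
The same bound holds for $\mathcal C_{j+1}$, which completes the choice of points.

Now prescribe the off-diagonal values in the order $a=1,\dots,M$. By property 2, adding a member of $\mathcal X_{a-1}$ can correct all entries $(a,b)$ with $b>a$, without changing column $a$ or any earlier row or column. A second addition corrects the entries $(b,a)$ with $b>a$ in the same way. ∎

**Completion of the proof.** Identify $V\otimes V$ with $\mathcal P_k$, so that $FXF^T=(X(\omega_a,\omega_b))_{a,b}$. Vanishing on a set $E$ of at most $M^2$ matrix positions defines a subspace of codimension at most $M^2$. This subspace does not depend on $\omega$.

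There are finitely many sets $E$, so a single $\omega$ satisfies Lemma 3 for all of them. Assumption 2 follows with $h=M^2$ and some finite $\beta$. Take the largest power of two $k$ with $14k(1+\log_2k)\le p$. Lemma 2 then proves the theorem with $q=k/4-1$. ∎

## C Proof of Corollary 1

Suppose first that $\lambda_p\ge\sqrt K$. This eigenvalue alone contributes at least $(p^2-1)^2$ to the squared Fisher norm and at least $\sqrt K/4$ to the divergence. For $K\ge p^4$ and large $p$ we have $\sqrt K\ge p\log K$, so both bounds follow from $q\le p$.

Otherwise, Theorem 1 gives $\lambda_1,\dots,\lambda_q\le K^{-1/2}$. Each of these contributes at least $1/2$ to the squared Fisher norm, and at least $\frac12(\frac12\log K-1)\ge\frac18\log K$ to the divergence. ∎

## D Proof of Theorem 2

**Lemma 4.** *Suppose Assumptions 1 and 3 hold, and let $p\ge2\nu$ and $m=\lfloor p/2\rfloor$. There is $\Theta\in\mathcal H_p$ such that every $\Theta'\succ0$ satisfies*
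$$\|\Theta'\|_0\cdot\lambda_p/\lambda_1\ge tm/16 .$$
*The condition numbers of $\Theta$ and $S$ are bounded by a fixed polynomial in $p$, $\beta$, $|f|$ and $\|Q_\delta\|_2$, where $\delta=1/(144\beta^2m^3)$.*

*Proof.* The encoding $(V\oplus\mathbb R^m,\ f^T\oplus I_m)$ satisfies Assumption 1 with the matrices $Q_\delta\oplus I_m$ and size $\nu+m\le p$. Apply Lemma 1 with $v=(1,a)/\sqrt2$, where $a=\mathbf 1/\sqrt m\in\mathbb R^m$. This gives $\Theta$ and the bound on the condition numbers.

Let $K=\lambda_p/\lambda_1$. If $K>m$, the claim follows from $\|\Theta'\|_0\ge p\ge t$. Assume $K\le m$ and put $A=J^T\Theta'J/\lambda_1$, so that
$$J^T\Theta J\preceq A\preceq KJ^T\Theta J .$$
By (1), the lower right $m\times m$ block $G$ of $A$ satisfies $\frac12I\preceq G\preceq2KI$. In particular, $g=G[a]\ge\frac12$ and $|Ga|^2\le2Kg$.

Call $i\le m$ *light* if row $N+i$ of $A$ has fewer than $t$ nonzero entries in its first $N$ columns, and *heavy* otherwise. For light $i$, take $x$ from Assumption 3 vanishing on those positions, and put $\xi=(x,a)$. Then $(A\xi)_{N+i}=(Ga)_i$.

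The encoded value of $\xi$ is $\sqrt2\,v$, so (1) gives $A[\xi]\le4K\delta\beta^2$. By Cauchy–Schwarz,
$$|(Ga)_i|\le(A[\xi]\,G_{ii})^{1/2}\le3K\beta\sqrt\delta\le\frac1{4\sqrt m}.$$
The light indices thus contribute at most $1/4\le g/2$ to $g=\sum_ia_i(Ga)_i$. If there are $m'$ heavy indices, it follows that
$$g/2\le\sqrt{m'/m}\,|Ga|\le\sqrt{2Kg\,m'/m}.$$
Hence $m'\ge mg/(8K)\ge m/(16K)$. Finally, $\|\Theta'\|_0\ge\|A\|_0\ge tm'$. ∎

**Part (a).** Use the encoding of Appendix B with $M=1$. For each set $T$ of fewer than $k$ coordinates, fix a nonzero polynomial whose recorded values vanish on $T$. This is possible because $\dim V=k$. Choose $\omega_1$ that is a root of none of these finitely many polynomials. After rescaling them, Assumption 3 holds with $t=k$. Take the largest power of two $k$ with $28k(1+\log_2k)\le p$ and apply Lemma 4.

**Part (b): the encoding.** Fix integers $k\ge2$ and $L\ge1$, and put $n=2k-1$. Constants below may depend on $k$ and $L$. Let
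$$U=\{(P(1),\dots,P(n)):\deg P<k\}.$$
Let $\varphi\in\mathbb R^n$ be the Lagrange weights for evaluation at $0$, which are exact up to degree $2k-2$.

Put $U_0=\mathbb R$. Define the *secret* of $x\in\mathbb R^{n^D}$ to be $(\varphi^{\otimes D})^Tx$. Let $U_D$ consist of the vectors $(x_1,\dots,x_n)$ whose blocks lie in $U_{D-1}$ and whose $n$ block secrets form a vector in $U$. Induction on $D$, using the exactness of $\varphi$ on products, gives
$$x^T\operatorname{diag}(\varphi^{\otimes D})\,x'=\operatorname{secret}(x)\operatorname{secret}(x')\qquad(x,x'\in U_D).\tag{5}$$
We take $V=U_D$ and $N=n^D$, where $D=bL$ and $b$ is chosen below.

**Verification of Assumption 3.** We claim that whenever $|T|<k^D$, some $x\in U_D$ vanishes on $T$, has secret one, and satisfies $|x|\le n^{(k+1)D}$. This is clear for $D=0$.

For the induction step, call a block heavy if it contains at least $k^{D-1}$ members of $T$. There are fewer than $k$ heavy blocks. Hence
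$$P(z)=\prod_{i\text{ heavy}}(1-z/i)$$
has degree less than $k$, with $P(0)=1$ and $|P(i)|\le n^k$ for $1\le i\le n$. Set the heavy blocks to zero. In every other block $i$, use $P(i)$ times the vector supplied by induction. This proves the claim.

Assumption 3 therefore holds with $t=k^D$ and $\beta=N^{k+1}$, for any $f$ that computes the secret on $V$.

**Verification of Assumption 1.** Group the levels into $L$ groups of $b$, and write $\mathbb R^N=(\mathbb R^{n^b})^{\otimes L}$. Then $U_{jb}$ consists of the vectors made of $n^b$ blocks in $U_{(j-1)b}$ whose secrets form a vector in $U_b$.

Let $\Pi$ be the orthogonal projector onto $U_b^\perp$, and let $\psi$ be the orthogonal projection of $\varphi^{\otimes b}$ onto $U_b$. By induction, $\psi^{\otimes j}$ computes the secret on $U_{jb}$. We set $f=\psi^{\otimes L}$. The all-ones vector lies in $U_b$ and has secret one, so $|\psi|^2\ge n^{-b}$.

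With $\Lambda=\operatorname{diag}(\varphi^{\otimes b})$, define for $1\le j\le L$
$$G_j=I^{\otimes(L-j)}\otimes\Pi\otimes(\psi\psi^T)^{\otimes(j-1)},\qquad H_j=I^{\otimes(L-j)}\otimes\Pi\otimes\Lambda^{\otimes(j-1)},$$
and put $G_{L+1}=ff^T$ and $H_{L+1}=\Lambda^{\otimes L}$. The matrix $G_j$ tests consistency at stage $j$, and $H_j$ is its sparse substitute.

The subspace $W_j=\bigcap_{i<j}\ker G_i$ consists of the vectors whose consecutive blocks of length $n^{(j-1)b}$ lie in $U_{(j-1)b}$. In particular, $W_{L+1}=V$. By (5), the forms $H_j$ and $G_j$ agree on $W_j$.

Since $\Pi\psi=0$, the matrices $G_i/|\psi|^{2(i-1)}$ for $i\le L$ are mutually orthogonal projectors. Consequently,
$$\operatorname{dist}(x,W_j)^2\le N\sum_{i<j}G_i[x].$$
Also, $\|H_j\|_2$ and $\|H_j-G_j\|_2$ are at most $B=2|\varphi|^{2D}=N^{O(1)}$. For any $\tau_j>0$, inequality (2) now gives
$$\tau_jH_j\succeq\tau_jG_j-\frac\delta LI-\frac{LB^2N\tau_j^2}{\delta}\sum_{i<j}G_i\qquad(2\le j\le L+1),\tag{6}$$
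while $H_1=G_1$. Set
$$\gamma=\frac{L^2B^2N}{\delta},\qquad\tau_{L+1}=1,\qquad\tau_i=\gamma\tau_{i+1}^2,\qquad Q_\delta=\sum_{j=1}^{L+1}\tau_jH_j .$$
The sequence $\tau_j$ is decreasing, so $\sum_{j>i}\tau_j^2\le L\tau_{i+1}^2$. When we sum (6) and add $\tau_1G_1$, each $G_i$ with $i\le L$ therefore has a nonnegative coefficient. Thus $Q_\delta\succeq ff^T-\delta I$. On $V$ we have $Q_\delta[x]=(f^Tx)^2$.

An entry of $Q_\delta$ can be nonzero only if its two indices in $\{1,\dots,n^b\}^L$ differ in at most one coordinate. Assumption 1 follows with
$$\nu=Ln^{b(L+1)},\qquad\|Q_\delta\|_2\le(L+1)B\gamma^{2^L-1}=(N/\delta)^{O(1)} .$$

**Choice of parameters.** Take the largest $b$ with $2\nu\le p$. Then $t=k^{bL}=\Omega(p^\alpha)$, where
$$\alpha=\frac L{L+1}\cdot\frac{\log k}{\log(2k-1)}.$$
Choose $k$ and $L$ so that $\alpha>1-\eta$. For large $p$, Lemma 4 gives $\|\Theta'\|_0\,\lambda_p/\lambda_1\ge p^{2-\eta}$. The quantities $\beta$, $|f|$, $1/\delta$ and $\|Q_\delta\|_2$ are all $p^{O(1)}$, and hence so are the condition numbers. ∎

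## E Proof of Proposition 1

We use the following theorem of Batson, Spielman and Srivastava (2012). If $A=\sum_iu_iu_i^T\succ0$ is a $p\times p$ matrix and $0<\epsilon<1$, then there are weights $c_i\ge0$, of which $O(p/\epsilon^2)$ are nonzero, such that
$$(1-\epsilon)A\preceq\sum_ic_iu_iu_i^T\preceq(1+\epsilon)A .$$

**(a)** Write $S=B^TB$, where each row $b_i^T$ of $B$ has at most $w$ nonzero entries. Put $z=BS^{-1}\ell$. Then $B^Tz=\ell$ and $|z|^2=\ell^TS^{-1}\ell<1$. Lagrange's identity gives
$$\Theta=(1-|z|^2)\sum_ib_ib_i^T+\sum_{i<j}(z_jb_i-z_ib_j)(z_jb_i-z_ib_j)^T .$$
So $\Theta$ has factor width at most $2w$, and the quoted theorem applies.

**(b)** Rescale so that $I\preceq S\preceq\kappa I$. With $a=S^{-1}\ell$ and $\theta=\ell^Ta<1$,
$$\Theta[x]=\min_{y\in\mathbb R}\ \{S[x-ya]+(1-\theta)y^2\}.$$
Define $\Theta_1$ by the same formula with $I$ in place of $S$, keeping $a$ and $\theta$. Then $0\prec\Theta_1\preceq\Theta$, and $\Theta_1=I-\ell_1\ell_1^T$ for some $\ell_1$.

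For $\rho=\kappa\sqrt d$, the matrix $S+\rho I$ is diagonally dominant. Applying the identity in (a) twice shows that $\Theta+\rho\Theta_1$ has factor width at most eight. Applying it once shows that $\rho\Theta_1$ has factor width at most two.

Sparsify both matrices to relative error $\epsilon'=\epsilon/(1+2\rho)$, and let $\Theta'$ be the difference of the approximations. Then
$$\pm(\Theta'-\Theta)\preceq\epsilon'(\Theta+2\rho\Theta_1)\preceq\epsilon\Theta,$$
and $\|\Theta'\|_0=O(p/\epsilon'^2)=O(d\kappa^2p/\epsilon^2)$. ∎
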